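# Trimmed Resolvability and Minimax Average Square Error in Random Design Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang (1999) bounds the average square error (ASE) of a selected least squares estimator by an index of resolvability. We study how far this bound can be lowered, for normal errors of known variance and a known but arbitrary design distribution. The answer involves trimmed models, which are linear on one set and unrestricted off it. Every linear smoother is matched within a factor 32, at every regression function, by one nonrandom trimmed model. The corresponding index gives the minimax ASE within an absolute constant factor over every compact ellipsoid. It does so over every full approximation set as well, up to an added term $O(\log n/n)$. Under Yang's regularity condition, selection among trimmed models attains this risk adaptively, whereas for some orthonormal bases every choice among nested models loses a power of $n$. For polynomially decreasing approximation errors, we find all possible pairs of polynomial minimax rates under ASE and $L_2$ loss, and we compute both rates for the Hermite basis.

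**Keywords and phrases:** Average square error; full approximation set; Kolmogorov width; linear smoother; minimax lower bound; model selection.

**Running Head:** Trimmed Resolvability

## 1. Introduction

Suppose we observe
$$Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. with distribution $P$ on a measurable space $\mathcal X$, and the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design. Both $P$ and $\sigma>0$ are known, and $f\in L^2(P)$. Write $\|\cdot\|$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean norm, and $f_n=(f(X_1),\dots,f(X_n))'$. A vector $\hat Y$ of fitted values has loss $ASE=|\hat Y-f_n|^2/n$. For a class $\mathcal F$, let
$$A_n(\mathcal F)=\inf_{\hat Y}\sup_{f\in\mathcal F}E(ASE),\qquad L_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2 .$$
The infima are over all estimators, and the expectations are over both the design and the errors.

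Yang (1999) added a complexity penalty to AIC. He showed that the mean ASE of the resulting criterion, called ABC, is at most a multiple of the best sum of approximation error, dimension over $n$ and complexity over $n$. His Theorem 6 applies this to the functions whose distance from the span of the first $k$ terms of an arbitrary basis is at most $\gamma_k$ for all $k$. When $\gamma_k\asymp k^{-\alpha}$ it gives the rate $n^{-2\alpha/(2\alpha+1)}$. He gave no lower bound under ASE, but anticipated that the minimax rates under ASE and $L_2$ loss agree. The $L_2$ rates he quotes are those of Yang and Barron (1999) for uniformly bounded classes. His own theorem needs no boundedness, and in that generality the two losses can behave very differently.

**Example:** Take a standard normal design, the Hermite polynomials, and $\gamma_k=(k+1)^{-\alpha}$. We show in Section 5.3 that
$$A_n\asymp\left(\frac{\sqrt{\log n}}{n}\right)^{4\alpha/(4\alpha+1)},\qquad L_n\asymp(\log n)^{-2\alpha}.$$
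The rate $n^{-2\alpha/(2\alpha+1)}$ is therefore minimax for neither loss.

That $L_2$ rates can be unusually slow for unbounded classes is known from Baraud (2002) and Birgé (2004). For Gaussian process priors, Opper and Vivarelli (1999) showed that the usual eigenvalue expression bounds the Bayes error from above at the design points and from below at a new point. Rosset and Tibshirani (2020) compare the two kinds of error for particular estimators.

Three earlier minimax results are closest to ours. In the Gaussian sequence model, Donoho, Liu and MacGibbon (1990) showed that projection estimators are minimax within a constant over orthosymmetric quadratically convex sets. For a fixed design, Juditsky and Nemirovski (2018) showed that linear estimators are minimax over intersections of $K$ ellipsoids, within a factor logarithmic in $K$ and in the ratio of signal size to risk. For a random design, one ellipsoid and a nonrandom error norm, Pathak, Wainwright and Xiao (2024) expressed the minimax risk, within a constant, as a maximized expected trace of a random matrix; see also Ayme and Loureiro (2025) on linear prediction rules. These results do not determine $A_n$. The norm in ASE is random, and conditioning on the design would let the least favorable function depend on the design.

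Here we give a nonrandom description of $A_n$ by approximation theory, for ellipsoids and full approximation sets. One term has to be added to the index of resolvability: the probability of a set on which no smoothing is attempted. With this term, no linear smoother improves on the index by more than a constant factor at any function. Over a compact ellipsoid no estimator does so in the worst case, and the same holds over full approximation sets up to $O(\log n/n)$. We assume no bound on the functions or the basis, no moment beyond the second, and nothing about $P$.

Section 2 introduces trimmed models, and Section 3 describes the function classes. The lower bounds are stated in Section 4. Section 5 draws their consequences for Yang's rates. All proofs are in the appendix.

## 2. Trimmed Models

For a measurable $S\subset\mathcal X$, put $\|f\|_S^2=\int_Sf^2\,dP$.

**Definition:** A *trimmed model* is a pair $I=(S,V)$, where $V$ is a finite-dimensional subspace of $L^2(P)$. It consists of all functions that agree on $S$ with a member of $V$. Its index at $f$ is
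$$T_n(f;I)=\inf_{g\in V}\|f-g\|_S^2+\frac{\sigma^2\dim V}{n}+\sigma^2P(S^c).$$
The *trimmed resolvability* of a class is $\rho_n(\mathcal F)=\inf_I\sup_{f\in\mathcal F}T_n(f;I)$.

Least squares in such a model regresses the observations with $X_i\in S$ on $V$ and sets $\hat Y_i=Y_i$ for the others. Let $M_I$ be the projection matrix and $r_I$ its rank. Since $r_I\le\dim V+\#\{i:X_i\notin S\}$, the risk of this fit is
$$E\left(\frac{|f_n-M_If_n|^2}{n}+\frac{\sigma^2r_I}{n}\right)\le T_n(f;I). \tag{1}$$
In particular $A_n(\mathcal F)\le\rho_n(\mathcal F)$ for every class.

The function $T_n(\cdot\,;I)^{1/2}$ is 1-Lipschitz, and $T_n(af;I)\le a^2T_n(f;I)$ for $a\ge1$. Hence, if every member of $\mathcal F$ is within distance $\delta$ of $a\mathcal F'$, then
$$\rho_n(\mathcal F)^{1/2}\le a\,\rho_n(\mathcal F')^{1/2}+\delta. \tag{2}$$

Now take a countable list of models, with complexities $C_I\ge1$ satisfying $\sum_I2^{-C_I}\le1$, and fix $\lambda\ge5.1$. ABC selects the model minimizing $|Y-M_IY|^2+2\sigma^2r_I+\lambda\sigma^2C_I$. Theorem 1 of Yang (1999) states that the selected fit satisfies
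$$E(ASE\mid X_1,\dots,X_n)\le\frac{\xi}{n}\min_I\left(|f_n-M_If_n|^2+\sigma^2r_I+\lambda\sigma^2C_I\right), \tag{3}$$
where $\xi$ depends only on $\lambda$. Only the projection matrices enter this statement, so the list may contain trimmed models.

## 3. Function Classes

I). *Quadratic classes.* We call $\mathcal F\subset L^2(P)$ a *quadratic class of order $K$* if it is totally bounded and
$$\mathcal F=\{\Lambda\theta:\ \theta\in\Theta,\ q_j(\theta)\le1\text{ for }1\le j\le K\}.$$
Here $\Theta$ is a real linear space, $\Lambda$ is a linear map into $L^2(P)$, and the $q_j$ are nonnegative quadratic forms. In finite dimensions these sets are among the ellitopes of Juditsky and Nemirovski (2018). Compact centered ellipsoids have order one. So does the unit ball of a separable reproducing kernel Hilbert space whose kernel is measurable and has a $P$-integrable diagonal.

II). *Full approximation sets* (Lorentz (1966)). Let $\Phi=(\phi_1,\phi_2,\dots)$ be linearly independent in $L^2(P)$. Let $\eta_k(f)$ be the distance from $f$ to the span of $\phi_1,\dots,\phi_k$, with $\eta_0(f)=\|f\|$. For a positive sequence $\Upsilon=(\gamma_0,\gamma_1,\dots)$ decreasing to zero, put
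$$\mathcal F(\Upsilon,\Phi)=\{f:\eta_k(f)\le\gamma_k\text{ for all }k\ge0\}.$$
Yang's regularity condition is that, for some $0<c'<c<1$,
$$c'\gamma_m\le\gamma_{2m}\le c\gamma_m,\qquad m\ge1. \tag{4}$$
We write $\mathcal F_\alpha(\Phi)$ when $\gamma_k=(k+1)^{-\alpha}$ with $\alpha>0$. As in Yang (1999), the spans of $\phi_1,\dots,\phi_m$ are called the *complete models*.

The set $\mathcal F(\Upsilon,\Phi)$ contains the ball of radius $\gamma_m$ in the span of $\phi_1,\dots,\phi_{m+1}$. (All balls in this paper are centered at zero.) Thus no $m$-dimensional space approximates it with error below $\gamma_m$. If only $S=\mathcal X$ were allowed, its resolvability would be $\min_m(\gamma_m^2+\sigma^2m/n)$ for every $\Phi$, which is Yang's rate.

## 4. Main Results

A *linear smoother* is a rule $\hat Y=HY$, where the $n\times n$ matrix $H$ is any measurable function of the design. Kernel, nearest neighbor, local polynomial, spline and ridge estimators have this form whenever their tuning does not use the responses. The risk is $b(f)+\sigma^2v$, where
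$$b(f)=\frac1nE|f_n-Hf_n|^2,\qquad v=\frac1nE\operatorname{tr}(HH').$$

**Theorem 1.** For every linear smoother with $v<\infty$ there is a nonrandom trimmed model $I=(S,V)$ such that
$$P(S^c)\le8v,\qquad\dim V\le8nv,\qquad\inf_{g\in V}\|f-g\|_S^2\le32\,b(f)\quad\text{for all }f\in L^2(P).$$
Consequently the risk of the smoother is at least $T_n(f;I)/32$ at every $f\in L^2(P)$.

**Remarks:**

1. By (1), least squares in the model $I$ is never worse than the smoother by more than a factor 32. The model depends on $P$ and on the smoothing rule, but not on $f$ or on the realized design.

2. Given countably many such smoothers with complexities $C_I$, apply ABC to their trimmed models. By (3), its risk is at most $\xi\min_I(32R_I(f)+\lambda\sigma^2C_I/n)$, where $R_I(f)$ is the risk of smoother $I$.

3. Trimming cannot be omitted, whatever the constants. The proof of Theorem 4 gives a linear smoother whose worst risk over a class is smaller, by a power of $n$, than the worst index of any model with $S=\mathcal X$.

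Over quadratic classes the lower bound extends to nonlinear estimators.

**Theorem 2.** Let $\mathcal F$ be a quadratic class of order $K$. For every $P$, $\sigma$ and $n$,
$$A_n(\mathcal F)\le\rho_n(\mathcal F)\le\min\left\{93A_n(\mathcal F)+\frac{128K\sigma^2}{n},\ \ 1400\log(3K)\,A_n(\mathcal F)\right\}.$$

For a compact ellipsoid, then, the trimmed resolvability equals the minimax ASE within an absolute constant factor. We have not tried to optimize the constants. A full approximation set has infinitely many constraints, but only $O(\log n)$ of them matter.

**Corollary 1.** Let $\mathcal F=\mathcal F(\Upsilon,\Phi)$ be any full approximation set, and let $K_n=\max\{1,\lceil\log_4(n\gamma_0^2/\sigma^2)\rceil\}$. For an absolute constant $C$,
$$A_n(\mathcal F)\le\rho_n(\mathcal F)\le C\min\left\{A_n(\mathcal F)+\frac{K_n\sigma^2}{n},\ \ \log(3K_n)A_n(\mathcal F)+\frac{\sigma^2}{n}\right\}.$$

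In particular $A_n\asymp\rho_n$ whenever $n\rho_n/\log n\to\infty$. Condition (4) is not needed. We do not know whether the dependence on $K_n$ can be removed.

## 5. Applications to Full Approximation Sets

From here on, the constants implied by $O$, $\lesssim$ and $\asymp$ may depend on $\sigma$, $\lambda$ and the class, but not on $n$.

### 5.1. Improving the rate of the complete models

Let $d_m(\mathcal F,S)=\inf_{\dim V\le m}\sup_{f\in\mathcal F}\inf_{g\in V}\|f-g\|_S$ be the Kolmogorov width of $\mathcal F$ on $S$. Yang's rate for $\mathcal F_\alpha(\Phi)$ is optimal exactly when these widths survive the removal of small sets.

**Corollary 2.** We have $A_n(\mathcal F_\alpha(\Phi))\asymp n^{-2\alpha/(2\alpha+1)}$ if and only if there is $c>0$ such that, for all large $m$,
$$d_m(\mathcal F_\alpha(\Phi),S)\ge cm^{-\alpha}\quad\text{whenever }P(S^c)\le cm^{-2\alpha}.$$

When a better rate is available, it can be reached without knowing $\Upsilon$.

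**Theorem 3.** For every $\Phi$ there are lists of trimmed models, with complexities, that depend only on $\Phi$, $P$, $\sigma$ and $n$, and for which the ABC fit satisfies
$$\sup_{f\in\mathcal F(\Upsilon,\Phi)}E(ASE)=O\left(A_n(\mathcal F(\Upsilon,\Phi))+\frac{\log n}{n}\right)$$
for every $\Upsilon$ obeying (4).

The complete models do not suffice for this, even if the best one is chosen with knowledge of $f$ and of the data. Let $ASE(m)$ be the loss of least squares in the $m$th complete model.

**Theorem 4.** Let $P$ be uniform on $[0,1]$. For every $\alpha>0$ there is an orthonormal basis $\Phi$ such that
$$A_n(\mathcal F_\alpha(\Phi))=O\left(\frac{\log n}{n}\right),\qquad\text{while}\qquad\sup_{f\in\mathcal F_\alpha(\Phi)}E\inf_mASE(m)\gtrsim n^{-2\alpha/(2\alpha+1)}.$$

### 5.2. Average square error against $L_2$ loss

The following lemma collects the standard lower bound arguments that we need. Its first part shows that a gain under ASE must be paid for under $L_2$ loss.

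**Lemma 1.** Suppose $\mathcal F$ contains the ball of radius $\gamma$ in the span of orthonormal functions $\psi_1,\dots,\psi_m$.

1. We have $\dfrac{nA_n(\mathcal F)}{\sigma^2m}+\dfrac{\pi^2L_n(\mathcal F)}{\gamma^2}\ge1$.

2. If $\sum_l\psi_l^2\le\kappa$ almost everywhere and $n\ge4\pi^2\max\{\kappa,\sigma^2m/\gamma^2\}$, then $A_n(\mathcal F)\ge\sigma^2m/(2n)$.

3. If $P(\psi_1\ne0)\le1/(2n)$, then $L_n(\mathcal F)\ge\gamma^2/2$.

**Remark:** Part 2 confirms the rate Yang anticipated for his Sobolev classes of smoothness $\alpha$ and interaction order $r$, under a uniform design. Take the trigonometric polynomials of degree at most $k$ in each of $r$ variables. Then $\kappa=m=(2k+1)^r$, and the class contains a ball of radius $\gamma\asymp k^{-\alpha}$. With $k$ a small multiple of $n^{1/(2\alpha+r)}$, we get $A_n\gtrsim n^{-2\alpha/(2\alpha+r)}$, which matches his Theorem 5.

For full approximation sets, the possible pairs of exponents fill a triangle.

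**Theorem 5.** Let $P$ be uniform on $[0,1]$, let $\alpha,\ell>0$, and let $a$ be real. There is a sequence $\Phi$ with
$$A_n(\mathcal F_\alpha(\Phi))\asymp n^{-a}\qquad\text{and}\qquad L_n(\mathcal F_\alpha(\Phi))\asymp n^{-\ell}$$
if and only if
$$a\ge\frac{2\alpha}{2\alpha+1}\qquad\text{and}\qquad\ell\le2\alpha(1-a).$$
When these conditions hold, $\Phi$ can be taken to be an orthonormal basis.

The two rates agree only at the vertex $a=\ell=2\alpha/(2\alpha+1)$. For orthonormal bases the sets $\mathcal F_\alpha(\Phi)$ are all isometric, so no quantity based on $L_2$ distances alone, such as metric entropy, can determine either rate. The classes constructed for Theorems 4 and 5, like the one in the next subsection, are not uniformly bounded.

### 5.3. Hermite polynomials

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $P=N(0,1)$, and let $\phi_k=h_{k-1}$. Composing them with the normal quantile function gives an orthonormal basis of $L^2[0,1]$, so this case falls under Yang's Theorem 6.

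**Theorem 6.** For this design and basis, and for every $\alpha>0$,
$$A_n(\mathcal F_\alpha(\Phi))\asymp\left(\frac{\sqrt{\log n}}{n}\right)^{4\alpha/(4\alpha+1)},\qquad L_n(\mathcal F_\alpha(\Phi))\asymp(\log n)^{-2\alpha}.$$
ABC over the complete models, with $C_m=1+2\log_2m$, attains the first rate for all $\alpha$.

Here, in contrast to Theorem 4, the estimator based on complete models is rate optimal. Only the published bound on its risk loses a power of $n$.

## Appendix: Proofs

We write $\mathbf I$ for an identity matrix or operator. For a positive semidefinite matrix $G$, put $\operatorname{df}(G)=\operatorname{tr}\{G(\mathbf I+G)^{-1}\}$. This is increasing in $G$, and $\operatorname{df}(G/t)\ge\operatorname{df}(G)/t$ for $t\ge1$. In the first two proofs we rescale so that $\sigma=1$.

**Proof of Theorem 1:** We discard the points at which the smoother tends to give an observation a large weight in its own fitted value. Leave-one-out arguments with such weights are familiar for least squares (Forster and Warmuth (2002), Mourtada (2022)), and the removal of high leverage points appears in Dunagan and Vempala (2004).

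*Step 1: the set.* Define
$$z(x)=\frac1n\sum_{i=1}^n\Pr\left(|H_{ii}|>\tfrac12\ \middle|\ X_i=x\right),\qquad S=\{z\le\tfrac12\}.$$
By Markov's inequality, $\int z\,dP\le(4/n)\sum_iEH_{ii}^2\le4v$. Hence $P(S^c)\le8v$.

*Step 2: a dimension bound.* The set $\mathcal H=\{f\in L^2(P):b(f)<\infty\}$ is a linear space on which $b$ is a nonnegative quadratic form. Let $\mathcal U\subset\mathcal H$ be a subspace of finite dimension $m$ such that
$$32\,b(f)<\|f\|_S^2\quad\text{for all nonzero }f\in\mathcal U. \tag{5}$$
We claim that $m\le8nv$.

Choose a basis $\psi=(\psi_1,\dots,\psi_m)'$ of $\mathcal U$ with $\int_S\psi\psi'\,dP=\mathbf I$. Give $f=\theta'\psi$ the prior $\theta\sim N(0,\tau\mathbf I)$, with $\tau=4/n$. Under this prior, (5) gives
$$E|HY-f_n|^2=nv+n\tau\sum_lb(\psi_l)\le nv+\frac m8=:D. \tag{6}$$
Let $G=\tau\sum_j\psi(X_j)\psi(X_j)'$, and let $G_i$ be the same sum without its $i$th term. The posterior covariance of $\theta$ is $\tau(\mathbf I+G)^{-1}$, so the Bayes risk for estimating $f_n$ is $E\operatorname{df}(G)$. Therefore
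$$E\operatorname{df}(G_i)\le E\operatorname{df}(G)\le D. \tag{7}$$

Next, write
$$(HY)_i-f(X_i)=H_{ii}\epsilon_i+\Big[\sum_{j\ne i}H_{ij}Y_j-(1-H_{ii})f(X_i)\Big].$$
Condition on the design. Then $\epsilon_i$ is centered and independent of the bracket. The second moment of the bracket is at least $(1-H_{ii})^2$ times the variance of $f(X_i)$ given $(Y_j)_{j\ne i}$, and this variance equals $\tau\psi(X_i)'(\mathbf I+G_i)^{-1}\psi(X_i)$.

Let $\chi_i$ be the indicator of $\{X_i\in S,\ |H_{ii}|\le1/2\}$, on which $(1-H_{ii})^2\ge1/4$. Since $\tau/4=1/n$, we obtain from (6) that
$$
\begin{aligned}
D&\ge\frac1n\sum_iE\left[\chi_i\,\psi(X_i)'(\mathbf I+G_i)^{-1}\psi(X_i)\right]\\
&\ge\frac1n\sum_iE\left[\chi_i|\psi(X_i)|^2\right]-\frac1n\sum_iE\left[1_S(X_i)\,\psi(X_i)'G_i(\mathbf I+G_i)^{-1}\psi(X_i)\right]\\
&=\int_S(1-z)|\psi|^2\,dP-\frac1n\sum_iE\operatorname{df}(G_i)\\
&\ge\frac m2-D.
\end{aligned}
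$$
The equality uses the independence of $X_i$ and $G_i$, and the last line uses (7). Thus $m\le4D=4nv+m/2$, which proves the claim.

*Step 3: the subspace.* Give $\mathcal H$ the inner product with $\langle f,f\rangle=\|f\|_S^2+32b(f)$, factor out its null space, and complete it. The map $f\mapsto f1_S$ extends to a contraction $J$ from the completion into $L^2(P)$. The operator $Q=J^*J$ satisfies $0\le Q\le\mathbf I$, and $\langle(\mathbf I-Q)f,f\rangle=32b(f)$ for $f\in\mathcal H$.

Let $W$ be the spectral subspace of $Q$ for $(1/2,1]$. On any $m$ linearly independent vectors of $W$, the matrix of the form $\langle(2Q-\mathbf I)\cdot,\cdot\rangle$ is positive definite. It remains so when the vectors are replaced by close enough members of $\mathcal H$, and these span an $m$-dimensional space satisfying (5). Step 2 therefore gives $\dim W\le8nv$.

Put $V=JW$. For $f\in\mathcal H$, write $f=f^{(1)}+f^{(2)}$ in the completion, with $f^{(1)}\in W$ and $f^{(2)}\perp W$. Both subspaces are invariant under $Q$, and $Q\le\mathbf I/2$ on $W^\perp$. Hence
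$$\|f-Jf^{(1)}\|_S^2=\langle Qf^{(2)},f^{(2)}\rangle\le\langle(\mathbf I-Q)f^{(2)},f^{(2)}\rangle\le\langle(\mathbf I-Q)f,f\rangle=32\,b(f).$$
For $f\notin\mathcal H$ there is nothing to prove. Finally, $T_n(f;I)\le32b(f)+16v$. ∎

**Proof of Theorem 2:** The first inequality follows from (1). For the second we use a least favorable Gaussian prior, an idea that goes back to Pinsker (1980) and is also used by Juditsky and Nemirovski (2018) and by Pathak, Wainwright and Xiao (2024).

*Step 1: reduction to finite dimensions.* Take a finite $\delta$-net of $\mathcal F$, and replace $\Theta$ by the span of feasible parameters of the net points. The resulting class $\mathcal F'\subset\mathcal F$ has order $K$. It satisfies $A_n(\mathcal F')\le A_n(\mathcal F)$ and, by (2), $\rho_n(\mathcal F)^{1/2}\le\rho_n(\mathcal F')^{1/2}+\delta$. Since $\delta$ is arbitrary, we may assume that $\Theta$ has finite dimension.

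Because $\mathcal F$ is bounded, $\Lambda$ vanishes on the common null space of the $q_j$, which we factor out. Now $\Theta=\mathbb R^N$ and $q_j(\theta)=\theta'Q_j\theta$, with $\sum_jQ_j$ positive definite. Also $f_n=\Psi\theta$ for a design matrix $\Psi$ with square integrable entries.

*Step 2: a linear smoother.* The set of positive semidefinite $\Omega$ with $\operatorname{tr}(Q_j\Omega)\le1$ for all $j$ is compact and convex. Let $\Omega$ maximize the continuous function $E\operatorname{df}(\Psi\Omega\Psi')$ on this set. Call the maximum $D$, and put $\Sigma=\Psi\Omega\Psi'$.

For feasible $\theta$, the matrix $\theta\theta'$ lies in the set, so the derivative at $\Omega$ toward $\theta\theta'$ is nonpositive. We may differentiate under the expectation, since the derivative is bounded in absolute value by $|\Psi\theta|^2+\operatorname{tr}\Sigma$. This yields
$$E|(\mathbf I+\Sigma)^{-1}\Psi\theta|^2\le E\operatorname{tr}\{\Sigma(\mathbf I+\Sigma)^{-2}\}.$$
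For the smoother $H=\Sigma(\mathbf I+\Sigma)^{-1}$, the left side is $nb(f)$, and $nv=E\operatorname{tr}\{\Sigma^2(\mathbf I+\Sigma)^{-2}\}$. Its risk is thus at most $D/n$ throughout $\mathcal F$. By Theorem 1,
$$n\rho_n(\mathcal F)\le32D. \tag{8}$$

*Step 3: all estimators.* For $t\ge1$, take the prior $\theta\sim N(0,\Omega/t)$. Let $\mathcal E$ be the event that $q_j(\theta)\le1$ for all $j$, and let $p=\Pr(\mathcal E)$. This event is independent of the design $X=(X_1,\dots,X_n)$.

Under the unconditioned prior, the posterior of $f_n$ is normal with covariance $B=(\Sigma/t)(\mathbf I+\Sigma/t)^{-1}$. We have $0\le B\le\mathbf I$ and $E\operatorname{tr}B\ge D/t$. For any estimator and any $s=s(X)>0$, a Gaussian integral gives
$$E\left(e^{-s|\hat Y-f_n|^2/2}\mid X,Y\right)\le\det(\mathbf I+sB)^{-1/2}.$$
Average over $Y$ and then condition on $\mathcal E$, which multiplies the bound by at most $1/p$. Jensen's inequality gives
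$$E\left(|\hat Y-f_n|^2\mid X,\mathcal E\right)\ge\frac{\log\det(\mathbf I+sB)-2\log(1/p)}{s}. \tag{9}$$
The conditioned prior is carried by $\mathcal F$ and does not depend on $X$. Hence the expectation of the right side of (9) is a lower bound on $nA_n(\mathcal F)$.

First take $t=2$ and $s=1$. Each constraint holds with probability at least $1/2$, by Markov's inequality. Under a centered Gaussian law, the probability of an intersection of symmetric convex sets is at least the product of their probabilities (Royen (2014)). So $p\ge2^{-K}$. Since $\log\det(\mathbf I+B)\ge(\log2)\operatorname{tr}B$,
$$nA_n(\mathcal F)\ge(\log2)(D/2-2K).$$
Together with (8), this gives $\rho_n\le93A_n+128K/n$.

Now take $t=4\log(3K)$. The variable $tq_j(\theta)$ is a combination of squared standard normals, with nonnegative weights summing to at most one. By convexity, $Ee^{tq_j(\theta)/4}\le\sqrt2$. Thus $1-p\le\sqrt2Ke^{-t/4}<1/2$. Where $\operatorname{tr}B>0$, choose $s=15/\operatorname{tr}B$, so that $\det(\mathbf I+sB)\ge1+s\operatorname{tr}B=16$. The left side of (9) is then at least $(\log4)\operatorname{tr}B/15$, and this holds trivially where $\operatorname{tr}B=0$. Hence $nA_n(\mathcal F)\ge D\log4/(15t)$, and (8) gives $\rho_n\le1400\log(3K)A_n$. ∎

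**Proof of Corollary 1:** Write $K=K_n$ and $k_j=\min\{k:\gamma_k\le2^{-j}\gamma_0\}$. Let
$$\mathcal F'=\{f\in\operatorname{span}(\phi_1,\dots,\phi_{k_K}):\ \eta_{k_j}(f)\le2^{-j-1}\gamma_0,\ 0\le j<K\}.$$
This is a quadratic class of order $K$. It lies in $\mathcal F$, because $\gamma_k>2^{-j-1}\gamma_0$ for $k_j\le k<k_{j+1}$. The projection of any $f\in\mathcal F$ on the span lies in $2\mathcal F'$ and is within $2^{-K}\gamma_0\le\sigma/\sqrt n$ of $f$. By (2), $\rho_n(\mathcal F)\le8\rho_n(\mathcal F')+2\sigma^2/n$. Now apply Theorem 2 to $\mathcal F'$, and use $A_n(\mathcal F')\le A_n(\mathcal F)$. ∎

**Proof of Corollary 2:** Put $a_0=2\alpha/(2\alpha+1)$. We always have $A_n\le\rho_n\lesssim n^{-a_0}$. By Corollary 1, $A_n\gtrsim n^{-a_0}$ if and only if $\rho_n\gtrsim n^{-a_0}$.

Suppose the width condition holds, and take $m=\lceil n^{1/(2\alpha+1)}\rceil$. Every trimmed model has $\dim V>m$, or $P(S^c)>cm^{-2\alpha}$, or worst squared approximation error at least $c^2m^{-2\alpha}$. In each case its worst index is $\gtrsim n^{-a_0}$.

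Conversely, suppose $\rho_n\ge3c_1n^{-a_0}$ for large $n$. Given $m$, take $n=\lceil C_1m^{2\alpha+1}\rceil$, with $C_1$ so large that $\sigma^2m/n\le c_1n^{-a_0}$. For small $c$, the condition $P(S^c)\le cm^{-2\alpha}$ implies $\sigma^2P(S^c)\le c_1n^{-a_0}$. Then $d_m(\mathcal F_\alpha(\Phi),S)^2\ge c_1n^{-a_0}\gtrsim m^{-2\alpha}$. ∎

**Proof of Theorem 3:** Let $k_0=0$ and $k_j=2^{j-1}$ for $j\ge1$. For each string of integers $e=(e_0,\dots,e_{J-1})$ with $J\ge1$, define
$$\mathcal F_e=\{f\in\operatorname{span}(\phi_1,\dots,\phi_{k_J}):\ \eta_{k_j}(f)\le2^{-e_j},\ 0\le j<J\}.$$
Put in the list a trimmed model $I_e$ whose worst index over $\mathcal F_e$ is at most $\rho_n(\mathcal F_e)+\sigma^2/n$. Give it complexity $3J+\sum_{j<J}|e_j-e_{j-1}|$, where $e_{-1}=0$. Then $\sum_I2^{-C_I}=\sum_{J\ge1}(3/8)^J<1$.

Given $\Upsilon$, write $\mathcal F=\mathcal F(\Upsilon,\Phi)$. Let $J\ge1$ be the least index with $\gamma_{k_J}\le\sigma/\sqrt n$, and take $e_j=\lfloor-\log_2\gamma_{k_j}\rfloor$. By (4), $J=O(\log n)$ and the increments of $e$ are bounded. So $I_e$ has complexity $O(\log n)$.

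Since $2^{-e_j}<2\gamma_{k_j}$, we have $\mathcal F_e\subset a\mathcal F$ with $a=2\sup_j\gamma_{k_j}/\gamma_{k_{j+1}}<\infty$. Since $2^{-e_j}\ge\gamma_{k_j}$, the projection of any $f\in\mathcal F$ on the span lies in $\mathcal F_e$, and it is within $\sigma/\sqrt n$ of $f$. Therefore
$$T_n(f;I_e)\le2a^2\rho_n(\mathcal F)+4\sigma^2/n.$$
Take expectations in (3), and apply (1) and Corollary 1. ∎

**A construction for Theorems 4 and 5.** Partition $[0,1)$ into intervals $U_1,U_2,\dots$ of lengths $p_1,p_2,\dots$, and let $\psi_k$ be a unit vector supported in $U_k$. Extend each $\psi_k$ to an orthonormal basis of $L^2(U_k)$, and list all the added functions as $g_1,g_2,\dots$.

Choose strictly increasing integers $t_j\ge2^j$. Form the orthonormal basis $\Phi$ by placing $g_j$ in position $t_j$, and the $\psi_k$, in order, in the remaining positions. The position of $\psi_k$ then lies between $k$ and $2k$. Write $\mathcal F=\mathcal F_\alpha(\Phi)$, $\theta_k=\int f\psi_k\,dP$ and $N=\lceil n^{1/(2\alpha)}\rceil$. The following facts are immediate.

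(a) Every $f\in\mathcal F$ has $\|f\|\le1$ and $\sum_{k>m}\theta_k^2\le\gamma_m^2$.

(b) $\mathcal F$ contains the ball of radius $\gamma_{2m}$ in the span of $\psi_1,\dots,\psi_m$.

(c) Only $O(\log n)$ of the $g_j$ have $t_j\le N$. For $f\in\mathcal F$, the terms in positions beyond $N$ have total squared norm at most $1/n$.

**Proof of Theorem 4:** Take $p_k$ proportional to $k^{-1-\alpha}$, and take $\psi_k$ positive throughout $U_k$. If $k$ is a power of two, let $\psi_k$ be constant on $U_k$. Otherwise, let it have all but at most $2^{-k}$ of its squared norm on a subinterval $Z_k$ of length at most $2^{-k}$. Choose $t_j>2k$ whenever $g_j$ is supported in $U_k$. Then $\psi_k$ is the first member of $\Phi$ that does not vanish on $U_k$.

For the upper bound, put $m=\lceil\log_2n\rceil$ and let $S^c$ be the union of the $Z_k$ with $k>m$. Then $P(S^c)\le1/n$. Let $V$ be spanned by $\psi_1,\dots,\psi_m$, by the $\psi_k$ with $k\le N$ a power of two, and by the $g_j$ with $t_j\le N$. Its dimension is $O(\log n)$.

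Among the omitted terms of $f\in\mathcal F$, the $\theta_k\psi_k$ with $k$ not a power of two have total squared norm on $S$ at most $\sum_{k>m}2^{-k}\theta_k^2\le1/n$. The other omitted terms lie in positions beyond $N$. By (c), the squared approximation error on $S$ is at most $4/n$. Hence $A_n\le\rho_n=O(\log n/n)$.

For the lower bound, take a power of two $k\asymp n^{1/(2\alpha+1)}$ and $f=\gamma_{2k}\psi_k$, which is in $\mathcal F$ by (b). We have $np_k\asymp n^{\alpha/(2\alpha+1)}$. By Chernoff's inequality and a union bound, with probability tending to one each of $U_1,\dots,U_k$ contains at least $np_k/2$ design points. We work on this event.

A complete model that omits $\psi_k$ vanishes on $U_k$, so its loss is at least $\gamma_{2k}^2/2$. A complete model that includes $\psi_k$ contains $f$ and all of $\psi_1,\dots,\psi_k$. Its loss is at least $|M\epsilon|^2/n$, where $M$ projects on the span of these $k$ functions at the design points. The rank of $M$ is $k$, so $|M\epsilon|^2\ge\sigma^2k/2$ with probability tending to one. Both lower bounds have order $n^{-2\alpha/(2\alpha+1)}$. ∎

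**Proof of Lemma 1:** Let $\beta=\gamma/\sqrt m$. Give the coefficients of $f=\sum_l\theta_l\psi_l$ independent priors with density $\beta^{-1}\cos^2(\pi\theta_l/(2\beta))$ on $[-\beta,\beta]$. The prior is carried by $\mathcal F$, and its Fisher information matrix is $\nu\mathbf I$, where $\nu=\pi^2m/\gamma^2$.

Under either loss, projection on a convex set lets us restrict attention to estimators $\hat\theta\in[-\beta,\beta]^m$. Let $\Psi$ be the design matrix and $G=\Psi'\Psi/\sigma^2$. The matrix inequality of Van Trees (1968) bounds the Bayes error matrix below by the inverse of the sum of the expected data information and the prior information. Applied given the design, it reads
$$E\{(\hat\theta-\theta)(\hat\theta-\theta)'\mid X\}\ge(G+\nu\mathbf I)^{-1}.$$
It follows that
$$nA_n/\sigma^2\ge E\operatorname{tr}\{G(G+\nu\mathbf I)^{-1}\},\qquad L_n\ge E\operatorname{tr}\{(G+\nu\mathbf I)^{-1}\}.$$
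Hence $nA_n/\sigma^2+\nu L_n\ge m$, which is part 1.

For part 2, apply part 1 to the ball itself. On the ball, the estimates $\hat\theta_l=n^{-1}\sum_iY_i\psi_l(X_i)$ have $L_2$ risk at most $(\kappa\gamma^2+\sigma^2m)/n\le\gamma^2/(2\pi^2)$.

For part 3, with probability at least $1/2$ the function $\psi_1$ vanishes at every design point. On this event the data have the same law under $\gamma\psi_1$ and $-\gamma\psi_1$, and the average of the two losses is at least $\gamma^2$. ∎

**Proof of Theorem 5:** *Necessity.* The first condition follows from $A_n\le\min_m(\gamma_m^2+\sigma^2m/n)$. For the second, apply part 1 of Lemma 1 to the ball of radius $\gamma_m$ in the $m$th complete model, with $m=\lfloor2nA_n/\sigma^2\rfloor+1$. This gives
$$L_n\ge\frac{\gamma_m^2}{2\pi^2}\gtrsim(1+n^{1-a})^{-2\alpha}.$$
Since $\ell>0$, we must have $a<1$ and $\ell\le2\alpha(1-a)$.

*Sufficiency.* Put $u=1/(1-a)$ and $w=2\alpha/\ell$. The conditions say that $w\ge u\ge2\alpha+1$. In the construction, take $p_k=ck^{-u}$ for odd $k$ and $p_k=ck^{-w}$ for even $k$, where $c$ is a normalizing constant. Let $\psi_k=p_k^{-1/2}1_{U_k}$, and let the $g_j$ be the Haar functions of the intervals. Choose the $t_j$ so large that
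$$\sum_j\gamma_{t_j-1}\|g_j\|_\infty\le1,\qquad\sum_{i\le j}\|g_i\|_\infty^2\le\log_2t_j. \tag{10}$$
Every $f\in\mathcal F$ then has the form $\sum_k\theta_k\psi_k+g$, with $\|g\|_\infty\le1$.

To bound $A_n$ above, take $m=\lceil n^{1/u}\rceil$ and $S=U_1\cup\dots\cup U_m$. Let $V$ be spanned by $\psi_1,\dots,\psi_m$ and the $g_j$ with $t_j\le N$. By (c),
$$A_n\le\rho_n\lesssim\frac{m+\log n}{n}+m^{1-u}\lesssim n^{-a}.$$

To bound $A_n$ below, use (b) and part 2 of Lemma 1 with the $\psi_k$ for odd $k\le m=\lfloor\varepsilon n^{1/u}\rfloor$. Both $\kappa\lesssim m^u$ and $m/\gamma_{2m}^2\lesssim m^{2\alpha+1}$ are at most a fixed multiple of $\varepsilon^un$. For small $\varepsilon$ the lemma applies, and gives $A_n\gtrsim m/n\asymp n^{-a}$.

To bound $L_n$ below, take the least even $k$ with $p_k\le1/(2n)$, so that $k\asymp n^{1/w}$. By (b) and part 3 of Lemma 1, $L_n\ge\gamma_{2k}^2/2\asymp n^{-\ell}$.

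To bound $L_n$ above, estimate the first $m=\lceil n^{1/w}\rceil$ coefficients by $n^{-1}\sum_iY_i\phi_k(X_i)$, and the others by zero. The risk is at most
$$\gamma_m^2+\frac1n\sum_{k\le m}\left(\sigma^2+\int f^2\phi_k^2\,dP\right).$$
We have $\int f^2\psi_k^2\,dP\le2\theta_k^2/p_k+2$ and $\int f^2g_j^2\,dP\le\|g_j\|_\infty^2$. Also $1/p_k\lesssim k^w$, and summing (a) over dyadic blocks gives $\sum_{k\le m}k^w\theta_k^2\lesssim m^{w-2\alpha}$. Using (10) and $w-2\alpha\ge1$, we find that the risk is
$$\lesssim m^{-2\alpha}+\frac{m+m^{w-2\alpha}}{n}\lesssim n^{-\ell}.\qquad∎$$

**Proof of Theorem 6:** Write $\mathcal F=\mathcal F_\alpha(\Phi)$.

*Upper bound under ASE.* Let $M=\lceil(n/\sqrt{\log n})^{2/(4\alpha+1)}\rceil$, and let $g$ be the projection of $f\in\mathcal F$ on the polynomials of degree less than $M$. Then $\|g\|\le1$ and $\|f-g\|\le\gamma_M$. Since $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(0)|\le1$, the Cauchy–Schwarz inequality gives $|g^{(j)}(0)|\le M^{(j+1)/2}$.

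Put $R=\max_i|X_i|$ and $m=\lceil e^2R\sqrt M+\log(nM)\rceil$. On $[-R,R]$, the function $g$ differs from its Taylor polynomial of degree $m-1$ at zero by at most
$$\sqrt M\sum_{j\ge m}\left(\frac{eR\sqrt M}{j}\right)^j\le2\sqrt M\,e^{-m}\le\frac2n.$$
The bound (3) is conditional on the design, so we may use this $m$ in it. Since $ER\le\sqrt{2\log(2n)}$ and $C_m\lesssim m$, the ABC fit satisfies
$$E(ASE)\lesssim\gamma_M^2+\frac{Em}{n}\lesssim M^{-2\alpha}+\frac{\sqrt{M\log n}}{n}\asymp\left(\frac{\sqrt{\log n}}{n}\right)^{4\alpha/(4\alpha+1)}.$$

*Bumps contained in the class.* Fix a nonzero smooth function $\omega$ with compact support in $(0,1)$. For integers $M\ge1$ and $0\le i\le M$, put $\omega_i(x)=\omega(\sqrt M\,x-i)$. These functions have disjoint supports. On the interval $[i/\sqrt M,(i+1)/\sqrt M]$ that carries $\omega_i$, the normal density varies by a factor of at most $e^{3/2}$.

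The operator $\mathcal D=-d^2/dx^2+x\,d/dx$ is symmetric in $L^2(P)$, and $\mathcal Dh_k=kh_k$. In the variable $y=\sqrt M\,x-i$ it becomes
$$M\left(-\frac{d^2}{dy^2}+\frac{y+i}{M}\,\frac{d}{dy}\right).$$
With $s=\lceil\alpha\rceil$, it follows that $\|\mathcal D^s\omega_i\|_\infty\lesssim M^s$ uniformly in $i$. Hence $\|\mathcal D^sf\|\le CM^s\|f\|$ for every $f$ in the span of $\omega_0,\dots,\omega_M$. For such $f$ and $k\ge1$,
$$\eta_k(f)\le\min\{\|f\|,\ k^{-s}\|\mathcal D^sf\|\}\le\min\{1,\ C(M/k)^s\}\,\|f\|.$$
So $\mathcal F$ contains the ball of radius $\gamma=c_0M^{-\alpha}$ in this span, with $c_0>0$ independent of $M$.

*Lower bound under ASE.* Take
$$M=\lfloor\varepsilon(n/\sqrt{\log n})^{2/(4\alpha+1)}\rfloor,\qquad m=\lfloor\sqrt{\zeta M\log n}\rfloor,\qquad\zeta=\frac{2\alpha}{4\alpha+1}.$$
For large $n$ we have $m\le M$. The functions $\omega_0,\dots,\omega_{m-1}$ are supported in $[0,\sqrt{\zeta\log n}]$, where the normal density is $\gtrsim n^{-\zeta/2}$. After normalization, the sum of their squares is therefore bounded by
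$$\kappa\lesssim\sqrt M\,n^{\zeta/2}\lesssim n^{(1+\alpha)/(4\alpha+1)}=o(n).$$
Moreover $m/\gamma^2$ is at most a fixed multiple of $\varepsilon^{2\alpha+1/2}n$. For small $\varepsilon$, part 2 of Lemma 1 gives $A_n\ge\sigma^2m/(2n)$, which has the required order.

*Lower bound under $L_2$ loss.* Take $M=\lceil2\log(2n)\rceil$. The function $\omega_M$ is supported in $[\sqrt M,\infty)$, a set of probability at most $e^{-M/2}\le1/(2n)$. Part 3 of Lemma 1 gives $L_n\ge c_0^2M^{-2\alpha}/2$.

*Upper bound under $L_2$ loss.* Let $m=\lceil\log n/(4\log9)\rceil$. For $k<m$, estimate the coefficient of $h_k$ by
$$\frac1n\sum_iY_ih_k(X_i)\,1\{h_k(X_i)^2\le\sqrt n\},$$
and estimate the other coefficients by zero. Hypercontractivity (Nelson (1973)) gives $\int h_k^4\,dP\le9^k\le n^{1/4}$. By the Cauchy–Schwarz inequality and $\|f\|\le1$, each estimate has squared bias at most $n^{-1/2}\int h_k^4\,dP\le n^{-1/4}$. Its variance is at most $(\sqrt n+\sigma^2)/n$. The risk is thus at most $\gamma_m^2+O(mn^{-1/4})\lesssim(\log n)^{-2\alpha}$. ∎
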